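# The Critical Exponent of the Extended GCV Criterion in a High-Dimensional Generalized Ridge Regression Is Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended GCV (EGCV) criterion replaces the square in the denominator of GCV by a power $\alpha>2$, so that a generalized ridge regression will shrink even when the explanatory variables outnumber the $n$ observations. We ask which $\alpha$ achieve this, and show that the boundary is 3. Suppose that the design has rank $n-o(n)$ and that the principal components of the signal have a limiting distribution. Suppose also that the errors are normal, or have a bounded density while the singular vectors of the design are delocalized. Then the fit is asymptotically that of least squares for $2<\alpha<3$, and it keeps order $n$ residual degrees of freedom for $\alpha>3$.

For normal errors and rank $n-1$, we describe the transition exactly. Below 3, the selected threshold has a limit law defined by a Poisson process. At $\alpha=3+c/\log n$, the probability of nearly interpolating the data has a limit, which is given by one universal distribution function. Above 3, this probability is asymptotic to an explicit multiple of $n^{-(\alpha-3)/2}$. If moreover there is no signal, the number of local minima is bounded in probability for $\alpha\ne3$, and is asymptotic to $\{\sqrt{15}/(6\pi)\}\log n$ for $\alpha=3$.

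*Key words*: Extended GCV criterion, Generalized ridge regression, High-dimensional explanatory variables, Minimal penalty, Phase transition, Poisson process.

## 1. Introduction

Consider the linear regression model
$$
\boldsymbol y=\mu\mathbf 1_n+\boldsymbol X\boldsymbol\beta+\boldsymbol\varepsilon,
$$
where $\boldsymbol X$ is a nonstochastic centered $n\times k$ matrix of rank $m\le n-1$. The errors are independent draws from a fixed distribution with mean 0 and variance $\sigma^2$. The generalized ridge regression (GRR) of Hoerl and Kennard (1970) assigns a ridge parameter $\theta_j$ to each principal component of $\boldsymbol X$.

When $k\ge n-1$, we typically have $m=n-1$, and least squares interpolates the data. Yanagihara (2018) found that the GCV criterion of Craven and Wahba (1979) then produces almost no shrinkage. As a remedy, Ohishi, Yanagihara and Fujikoshi (2017; journal version, 2020) proposed
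$$
\mathrm{EGCV}(\boldsymbol\theta)=\frac{\hat\sigma^2(\boldsymbol\theta)}{\{1-\mathrm{df}(\boldsymbol\theta)/n\}^{\alpha}},\qquad \alpha>2,
$$
where $\hat\sigma^2(\boldsymbol\theta)$ is the mean squared residual and $\mathrm{df}(\boldsymbol\theta)$ is the trace of the hat matrix. They gave an exact minimization algorithm and assessed the method by simulation. Ohishi (2021) treated multivariate responses.

When $m=n-1$, any $\alpha>2$ makes the EGCV infinite at the least squares fit, which suggests that any $\alpha>2$ prevents interpolation. We show that this is false. Under the assumptions of Section 2, the method behaves as follows.

- **The case $2<\alpha<3$.**
  1. Its risk is asymptotically that of least squares, whatever the limiting signal distribution.
  2. For normal errors and $m=n-1$, the residual degrees of freedom are $O_p(1)$ and the residual sum of squares is $O_p(n^{-2})$.
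- **The case $\alpha>3$.**
  1. The residual degrees of freedom are of order $n$. For sparse signals, the limiting risk is strictly below that of least squares.
  2. For normal errors and $m=n-1$, the method still nearly interpolates with probability of exact order $n^{-(\alpha-3)/2}$.

The number 3 arises as follows. The optimized GRR thresholds the principal components at some level $s$. For small $s$, the residual sum of squares is of order $ns^3$ and the residual degrees of freedom are of order $ns$, so the criterion behaves like $s^{3-\alpha}$. This approximation fails for $s$ of order $1/n$, where the smallest components are seen individually. That scale determines both the critical window and the probability of failure.

The closest earlier work concerns ordinary GCV near zero regularization. Wahba and Wang (1995) gave an exponentially small bound on the probability that GCV for splines has a minimum at zero. Jansen (2015) studied GCV at small penalties for soft and hard thresholding, and the idea of examining a thresholding criterion near zero is due to that line of work.

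A sharp lower limit on a penalty is a *minimal penalty* in the sense of Birgé and Massart (2007); see Arlot (2019) for a survey. Baraud, Giraud and Huet (2009) found minimal penalties for selecting among projections when the variance is unknown. Their matching risk bound assumes dimensions at most $n/2$, whereas our transition occurs at dimension $n-o(n)$. For a single ridge parameter, GCV remains consistent in high dimensions (Hastie *et al.*, 2022; Shinkyu, 2026), but those results do not cover $m$ freely optimized parameters. We know of no earlier determination of the critical exponent of the EGCV or of the limit laws below.

Section 2 gives the assumptions and two lemmas. Section 3 establishes the critical exponent, and Section 4 finds the probability of interpolation. Section 5 counts the local minima, and Section 6 evaluates the formulas numerically. All proofs are in the Appendix.

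## 2. Preliminaries

Let $\boldsymbol X=\boldsymbol U\,\mathrm{diag}(d_1,\ldots,d_m)^{1/2}\boldsymbol Q_1'$ be a singular value decomposition, where $\boldsymbol U=(u_{ij})$ is $n\times m$. Put
$$
\boldsymbol z=\boldsymbol U'\boldsymbol y,\quad \boldsymbol\zeta=\boldsymbol U'\boldsymbol X\boldsymbol\beta/\sigma,\quad \boldsymbol w=\boldsymbol U'\boldsymbol\varepsilon/\sigma,\quad x_j=|z_j|/\sigma=|\zeta_j+w_j|,\quad \nu=n-1-m .
$$
Let $x_{(1)}\le\cdots\le x_{(m)}$ be the ordered $x_j$. Let $\hat{\boldsymbol y}$ be the least squares fit, and let $R=\|\boldsymbol y-\hat{\boldsymbol y}\|^2/\sigma^2$. The GRR fit $\hat{\boldsymbol y}_{\boldsymbol\theta}$ multiplies $z_j$ by $1-\delta_j$, where $\delta_j=\theta_j/(d_j+\theta_j)\in[0,1]$. Hence
$$
\frac{\mathrm{EGCV}(\boldsymbol\theta)}{\sigma^2}=n^{\alpha-1}\frac{R+\sum_j\delta_j^2x_j^2}{(\nu+\sum_j\delta_j)^\alpha}.\tag{2.1}
$$

Define
$$
a(u)=\min(u^2,u^{-2}),\quad b(u)=\min(1,u^{-2}),\qquad\text{so that}\quad \int_0^\infty a=\frac43,\quad\int_0^\infty b=2 .
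$$
By Theorem 3 of Ohishi *et al.* (2017), if $R>0$ or $\nu=0$, then (2.1) is minimized by $\delta_j=b(x_j/s)$ for some $s>0$. Their parameter $h$ is $\sigma^2s^2$, and the resulting rule is the nonnegative garrote of Breiman (1995). Along this family, (2.1) equals
$$
F_n(s)=\frac{R/n+A_n(s)}{\{\nu/n+B_n(s)\}^\alpha},\qquad A_n(s)=\frac{s^2}{n}\sum_{j=1}^m a(x_j/s),\quad B_n(s)=\frac1n\sum_{j=1}^m b(x_j/s).
$$
Both $A_n$ and $B_n$ are nondecreasing. Write $T(s)=nB_n(s)$. Let $\hat s$ be the smallest minimizer of $F_n$, and let $\hat{\boldsymbol\theta}$ be the corresponding ridge parameters. The residual degrees of freedom and the MSE relative to least squares are
$$
\hat T=n-\mathrm{df}(\hat{\boldsymbol\theta})=\nu+T(\hat s),\qquad \mathcal R_n=\frac{\mathrm E\|\hat{\boldsymbol y}_{\hat{\boldsymbol\theta}}-\mathrm E\boldsymbol y\|^2}{(m+1)\sigma^2}.
$$

On $(0,x_{(1)}]$, the ratio $A_n/B_n^\alpha$ is proportional to $s^{4-2\alpha}$ and so is decreasing. This fact, and the choice of a single nonzero $\delta_j=1$ in (2.1), give
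$$
\hat s\ge x_{(1)},\qquad \hat T\ge1,\qquad F_n(\hat s)\le n^{\alpha-1}x_{(1)}^2\qquad(\text{when }\nu=0).\tag{2.2}
$$

We use the following assumptions as $n\to\infty$.

- **(A1)** $m/n\to1$.
- **(A2)** The empirical distribution of $\zeta_1,\ldots,\zeta_m$ converges weakly to a probability distribution $G$.
- **(A3)** The errors are normal, or they have a bounded density and $m^{-1}\sum_j\max_i|u_{ij}|\to0$.
- **(N)** The errors are normal and $m=n-1$.

Assumption (N) implies (A1) and (A3). Nothing is assumed about $k$ or the eigenvalues $d_j$. Assumption (A2) holds along subsequences whenever $\|\boldsymbol X\boldsymbol\beta\|^2=O(n)$, and it allows $o(n)$ components of arbitrary size.

Let $Z=\zeta+W$, where $\zeta\sim G$ and $W\sim N(0,1)$ are independent. Let $\varphi$ be the density of $W$ and $p$ the density of $|Z|$, and put $p_0=p(0)=2\mathrm E\varphi(\zeta)>0$. Define
$$
A(s)=s^2\,\mathrm E\,a(|Z|/s),\quad B(s)=\mathrm E\,b(|Z|/s),\quad \Phi_\alpha=A/B^\alpha,\quad \Psi_\alpha(s)=2B(s)-\alpha A(s)/s^2,
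$$
and let $\kappa=6p_0^2\inf_{s>0}\Phi_3(s)$. The first lemma describes these functions (see Appendix A.1 for the proof).

**Lemma 1.** *Let $\alpha>2$.*

**(P1)** *As $s\to0$, $A(s)\sim\frac43p_0s^3$ and $B(s)\sim2p_0s$. Thus $\Phi_\alpha(0+)$ is $0$, $1/(6p_0^2)$ or $\infty$ according as $\alpha<3$, $\alpha=3$ or $\alpha>3$.*

**(P2)** *$\Phi_\alpha'$ has the sign of $\Psi_\alpha$, which is positive for large $s$. For $\alpha>3$, the set $\mathcal M_\alpha$ of minimizers of $\Phi_\alpha$ is a nonempty compact subset of $(0,\infty)$.*

**(P3)** *$0<\kappa\le1$, and $\kappa=1$ if $p$ is maximal at $0$.*

**(P4)** *Let $G$ be the point mass at $0$. Then $\Psi_\alpha>0$ for $\alpha\le3$. For $\alpha>3$, $\Psi_\alpha$ has exactly one zero, which is simple.*

The second lemma controls the sample criterion at different scales (see Appendix A.2 for the proof).

**Lemma 2.** *Assume (A1)–(A3).*

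**(i)** *Let $\alpha=\alpha_n\to\alpha_0>2$. In probability, $(A_n,B_n,F_n)\to(A,B,\Phi_{\alpha_0})$ uniformly on compact subsets of $(0,\infty)$, and $\inf_{s\ge s_0}F_n\to\inf_{s\ge s_0}\Phi_{\alpha_0}$ for each $s_0>0$. Also $\hat s=O_p(1)$. Under (N), any fixed deviation from these limits has exponentially small probability.*

**(ii)** *For fixed $\alpha>2$ there is a constant $C$ such that, for all $n$, $t\ge1$ and $H>0$,*
$$
\mathrm P\{\exists s:\ t\le T(s)\le2t,\ n^3A_n(s)\le HT(s)^\alpha\}\le C\sqrt H\,t^{(\alpha-3)/2}.
$$

**(iii)** *Assume (N), and let $\eta>0$. If $L$ is large enough and $s_0$ is small enough, then for all large $n$, with probability at least $1-\eta$,*
$$
\left|\frac{A_n(s)}{\frac43p_0s^3}-1\right|\le\eta,\qquad\left|\frac{B_n(s)}{2p_0s}-1\right|\le\eta\qquad\text{for all }s\in\left[\frac{L}{np_0},s_0\right].
$$

## 3. Critical Exponent of the EGCV

Let $r(s)=\mathrm E\{(1-s^2/Z^2)_+Z-\zeta\}^2$. The next theorem locates the transition (see Appendix A.3 for the proof).

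**Theorem 1.** *Assume (A1)–(A3), and let $\alpha$ be fixed.*

**(i)** *If $2<\alpha<3$, then $\hat s$, $\hat T/n$ and $\|\hat{\boldsymbol y}_{\hat{\boldsymbol\theta}}-\hat{\boldsymbol y}\|^2/n$ tend to $0$ in probability, and $\mathcal R_n\to1$.*

**(ii)** *If $\alpha>3$, then $\mathrm{dist}(\hat s,\mathcal M_\alpha)$ and $\hat T/n-B(\hat s)$ tend to $0$ in probability. In particular, $\hat T/n$ is bounded away from $0$ with probability tending to one. If $\mathcal M_\alpha=\{s_\alpha\}$, then $\mathcal R_n\to r(s_\alpha)$.*

Comparing the minimality inequalities for two exponents shows that $\hat T$ is nondecreasing in $\alpha$. Hence $\hat T/n$ also stays away from 0 for every sequence with $\liminf\alpha>3$.

Shrinkage need not reduce the risk for every signal. It does so for sparse signals, as the following corollary shows (see Appendix A.3 for the proof).

**Corollary 1.** *Assume (A1)–(A3) with $G$ the point mass at $0$, as when only $o(n)$ of the $\zeta_j$ are nonzero. Then $\mathcal R_n\to1$ for $2<\alpha\le3$. For $\alpha>3$, $\mathcal R_n\to r(s_\alpha)<1$, where $s_\alpha$ is the unique root of $2s^2B(s)=\alpha A(s)$. Moreover,*
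$$
1-r(s_\alpha)\sim\frac{64}{9\pi}(\alpha-3)^2\qquad(\alpha\downarrow3).
$$

## 4. Probability of Interpolation

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$. Define
$$
\mathsf A(u)=u^2\sum_{j\ge1}a(\Gamma_j/u),\qquad\mathsf B(u)=\sum_{j\ge1}b(\Gamma_j/u),\qquad M=\inf_{u>0}\frac{6\mathsf A(u)}{\mathsf B(u)^3}.
$$
These variables do not depend on the design or the signal. They have the following properties (see Appendix A.4 for the proof).

**Lemma 3.** *For $2<\alpha\le3$, the function $\mathsf A/\mathsf B^\alpha$ almost surely has a unique minimizer $u_\alpha$. The variable $M$ lies in $(0,1)$ almost surely, has no atoms, and satisfies*
$$
1-e^{-\sqrt{t/6}}\le\mathrm P(M\le t)\le\sqrt t\qquad(0<t\le1).
$$

The next theorem covers the exponents below and near 3 (see Appendix A.5 for the proof).

**Theorem 2.** *Assume (N) and (A2).*

**(i)** *For fixed $2<\alpha<3$,*
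$$
\left(np_0\hat s,\ \hat T,\ n^2p_0^2\|\boldsymbol y-\hat{\boldsymbol y}_{\hat{\boldsymbol\theta}}\|^2/\sigma^2\right)\xrightarrow{d}\left(u_\alpha,\ \mathsf B(u_\alpha),\ \mathsf A(u_\alpha)\right).
$$

**(ii)** *Let $\alpha=3+c_n/\log n$ with $c_n\to c\in\mathbb R$. If $\ell_n\to\infty$ and $\ell_n\le n^{1-\gamma}$ for some $\gamma\in(0,1)$, then*
$$
\mathrm P(\hat T\le\ell_n)\to\mathrm P(M<\kappa e^{-c}).
$$
*The limit equals $1$ for $c\le\log\kappa$, and lies strictly between $0$ and $1$ for $c>\log\kappa$.*

The limit in (ii) does not depend on $\ell_n$. Thus, within the window, the method keeps either $O_p(1)$ or $n^{1-o_p(1)}$ residual degrees of freedom.

The signal only shifts the window by $\log\kappa$. For sparse signals $\kappa=1$, so $\alpha=3$ itself leads to near interpolation. If $G$ is the point mass at 2, then $\kappa\le6p_0^2\,\mathrm EZ^2<0.36$, and both outcomes have positive limiting probability at $\alpha=3$.

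Above the window, near interpolation is rare, but only polynomially so (see Appendix A.6 for the proof).

**Theorem 3.** *Assume (N) and (A2), and fix $\alpha>3$. Let $\phi_\alpha=\min_s\Phi_\alpha(s)$, and let $0<\omega<\min_{s\in\mathcal M_\alpha}B(s)$. Then*
$$
\mathrm P(\hat T\le\omega n)=\{1+o(1)\}\,p_0\sqrt{\phi_\alpha}\;n^{-(\alpha-3)/2}.
$$
*Conditionally on $\hat T\le\omega n$, $\hat T$ tends to $1$ in probability.*

The proof shows that the failure is caused by a single unusually small $z_j$. The method deletes that component and leaves the others almost untouched.

## 5. Number of Candidate Minimizers

Let $N_n$ be the number of local minimizers of $F_n$ on $(0,x_{(m)}]$. Almost surely, these are the elements of the candidate set $\mathcal S_{\mathrm{EGCV}}$ that the algorithm of Ohishi *et al.* (2017) compares. They bounded the size of this set by $m+1$ and observed that it is usually small. Without a signal, its order is as follows (see Appendix A.7 for the proof).

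**Theorem 4.** *Assume (N) and $\boldsymbol\beta=\mathbf 0_k$, and fix $\alpha>2$. If $\alpha\ne3$, then $N_n=O_p(1)$. If $\alpha=3$, then*
$$
\frac{N_n}{\log n}\xrightarrow{p}\frac{\sqrt{15}}{6\pi}.
$$

## 6. Numerical Illustration

Let $G$ be the point mass at 0. Then $p(s)=2\varphi(s)$, and with $q=\mathrm P(|W|>s)$, integration by parts gives
$$
\begin{aligned}
A(s)&=1-q-sp(s)+s^3p(s)-s^4q,\\
B(s)&=1-q+sp(s)-s^2q,\\
r(s)&=(1-2s^2-s^4)q+s(1+s^2)p(s).
\end{aligned}\tag{6.1}
$$
The table evaluates Corollary 1 and Theorem 3 from (6.1). Its entries are limits and leading terms, not simulation results.

| $s_\alpha$ | $\alpha$ | $\lim\mathcal R_n$ | Leading term of $\mathrm P(\hat T\le\omega n)$ | Its value at $n=500$ |
|---|---|---|---|---|
| 0.5 | 3.62 | 0.710 | $0.604\,n^{-0.308}$ | 0.089 |
| 1.0 | 4.65 | 0.333 | $0.705\,n^{-0.824}$ | 0.004 |
| 1.5 | 6.36 | 0.119 | $0.761\,n^{-1.678}$ | $2\times10^{-5}$ |

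One of the exponents examined by Ohishi *et al.* (2017) is $2\log\log n$. At their sample sizes 50, 200 and 500, it equals 2.73, 3.33 and 3.65, all close to the critical value. For $k\ge n-1$, it is also the only exponent for which they report a larger modal number of candidates. This agrees qualitatively with Theorem 4, although their simulation has a nonzero signal and is not covered by that theorem.

## Appendix

Let $\chi=2b-a$. This function is positive and decreasing, with integral $8/3$. Minimizing a quadratic in $\delta$ gives
$$
\delta^2x^2\ge2v^2\delta-v^2\chi(x/v)\qquad(0\le\delta\le1,\ x>0,\ v>0),\tag{A.1}
$$
with equality at $\delta=b(x/v)$. Optimizing over $v$ after summing or integrating (A.1) is the usual route to inequalities of Carlson type.

### A.1. Proof of Lemma 1

We have $A(s)=s^3\int a(u)p(su)\,du$ and $B(s)=s\int b(u)p(su)\,du$. Since $p$ is bounded and continuous, (P1) follows.

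Differentiation gives $B'(s)=2s\,\mathrm E[Z^{-2};|Z|>s]>0$ and $A'(s)=2s^2B'(s)$. Hence $\Phi_\alpha'=s^2B'B^{-\alpha-1}\Psi_\alpha$. As $s\to\infty$, $B(s)\to1$ and $A(s)/s^2\to0$, so $\Psi_\alpha(s)\to2$. With (P1), this proves (P2) and $0<\kappa\le1$.

If $p\le p_0$, then (A.1) gives $A(s)\ge2v^2B(s)-\frac83p_0v^3$. Taking $v=B(s)/(2p_0)$ yields $\Phi_3\ge1/(6p_0^2)$, which completes (P3).

For (P4), note that $2b(u)-\alpha a(u)$ has the sign of $2/\alpha-u^2$. The function $\Psi_\alpha(s)$ is a positive smooth multiple of
$$
I(s)=\int_0^\infty\{2b(u)-\alpha a(u)\}\exp\{s^2(2/\alpha-u^2)/2\}\,du .
$$
Here $I'(s)>0$ for $s>0$, and $I(0+)=4-4\alpha/3$. Together with (P2), this proves (P4). ∎

### A.2. Proof of Lemma 2

**(i)** We first show that every bounded Lipschitz function $f$ satisfies
$$
m^{-1}\textstyle\sum_jf(\zeta_j,w_j)\xrightarrow{p}\mathrm Ef(\zeta,W).\tag{A.2}
$$
For normal errors the $w_j$ are independent $N(0,1)$ variables, and (A.2) follows from (A2).

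Otherwise, there is a sequence $\eta_n\to0$ such that all but $o(m)$ columns of $\boldsymbol U$ have entries bounded by $\eta_n$. For any sequence of pairs of distinct such columns, Lindeberg's theorem gives $(w_j,w_l)\xrightarrow{d}N_2(\mathbf 0,\boldsymbol I_2)$. Hence $\mathrm Ef(\zeta_j,w_j)-\mathrm Ef(\zeta_j,W)$ and the covariance of $f(\zeta_j,w_j)$ and $f(\zeta_l,w_l)$ tend to zero uniformly over these columns. Chebyshev's inequality and (A2) give (A.2).

Thus $A_n$ and $B_n$ converge pointwise, and by monotonicity uniformly on compact sets. Since $\mathrm ER=\nu=o(n)$, so does $F_n$.

The function $\Phi_{\alpha_0}$ is eventually strictly increasing, with limit $A(\infty)\le\infty$. So there is $s_1>s_0$ with $A(s_1)>\inf_{s\ge s_0}\Phi_{\alpha_0}(s)$. The denominator of $F_n$ is at most one, whence $F_n(s)\ge A_n(s_1)$ for $s\ge s_1$. With probability tending to one, the range $s\ge s_1$ can therefore be discarded. This proves the assertions on the infimum and on $\hat s$.

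Under (N), a fixed accuracy requires control of only finitely many averages of independent bounded variables. Hoeffding's inequality gives the exponential bound.

**(ii)** If independent variables have densities bounded by $D$, then any linear combination with a unit coefficient vector has density at most $\sqrt2D$ (Rudelson & Vershynin, 2015, Theorem 1.2). Hence the densities of the $x_j$ are bounded by a constant $C_0$.

Define $v$ by $tv^2=H(2t)^\alpha/n^2$. On the event in question, $\delta_j=b(x_j/s)$ satisfies $\sum\delta_j\ge t$ and $\sum\delta_j^2x_j^2\le tv^2$. Summing (A.1) gives $\sum\chi(x_j/v)\ge t$. By Markov's inequality, this has probability at most
$$
\tfrac83C_0nv/t=\tfrac83C_02^{\alpha/2}\sqrt H\,t^{(\alpha-3)/2}.
$$

**(iii)** Let $\bar p_n$ be $n^{-1}$ times the sum of the densities of the $x_j$. It is bounded by one and 1-Lipschitz, and $\bar p_n(0)\to p_0$. We have
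$$
\mathrm EA_n(s)=s^3\int a(u)\bar p_n(su)\,du,\qquad\mathrm EB_n(s)=s\int b(u)\bar p_n(su)\,du.
$$
Fix $\gamma\in(0,1)$. For small $s_0$ and large $n$, these means are within a factor $1\pm\gamma$ of $\frac43p_0s^3$ and $2p_0s$ on $(0,2s_0]$.

Both $nA_n(s)/s^2$ and $nB_n(s)$ are sums of independent variables in $[0,1]$, so their variances are at most $2ns$. Apply Chebyshev's inequality at the points $(1+\gamma)^iL/(np_0)\le2s_0$, $i\ge0$. The probability of a relative deviation above $\gamma$ at any of them is at most $C_\gamma/L$. Monotonicity extends the bounds between these points. Choosing $\gamma$ small and then $L$ large proves (iii). ∎

### A.3. Proofs of Theorem 1 and Corollary 1

**Location of $\hat s$ for $\alpha<3$.** For each $s_0>0$, Lemma 1 provides $s<s_0$ with $\Phi_\alpha(s)<\inf_{[s_0,\infty)}\Phi_\alpha$. Hence $\hat s\xrightarrow{p}0$ by Lemma 2(i). The next two assertions of Theorem 1(i) follow because
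$$
\hat T/n\le\nu/n+B_n(s_0)\ \text{ when }\hat s\le s_0,\qquad \|\hat{\boldsymbol y}_{\hat{\boldsymbol\theta}}-\hat{\boldsymbol y}\|^2/(n\sigma^2)=A_n(\hat s)\le\hat s^2 .
$$

**Location of $\hat s$ for $\alpha>3$.** We have
$$
F_n(s)\ge2^{-\alpha}\min\left\{\frac R\nu\left(\frac n\nu\right)^{\alpha-1},\ \frac{A_n(s)}{B_n(s)^\alpha}\right\},
$$
where the first term is omitted if $\nu=0$. If $\nu\ge1$, then $R$ is a sum of squares of $\nu$ linear combinations of $\boldsymbol\varepsilon/\sigma$ with unit coefficient vectors. When $R\le\nu t^2/2$, at least half of them have absolute value at most $t$. This has probability $O(t)$, by the density bound in A.2. So the first term tends to infinity in probability.

For the second term, values of $s$ with $T(s)<1$ can be ignored, since $A_n/B_n^\alpha$ decreases up to the point where $T(s)=1$. Apply Lemma 2(ii) with $Hn^{3-\alpha}$ in place of $H$, and sum over $t=1,2,4,\ldots\le\rho n$. This gives
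$$
\mathrm P\Big\{\inf_{s:\,B_n(s)\le\rho}A_n(s)/B_n(s)^\alpha\le H\Big\}\le C'\sqrt H\rho^{(\alpha-3)/2}\qquad(\rho n\ge1).
$$
Take $H=2^\alpha(\min\Phi_\alpha+1)$ and $\rho=2B(s_0)$. By Lemma 2(i), $\limsup_n\mathrm P(\hat s\le s_0)\to0$ as $s_0\to0$. Since also $\hat s=O_p(1)$, uniform convergence on compact sets gives the assertions on $\hat s$ and $\hat T$ in Theorem 1(ii).

**Risk.** Suppose that $\hat s\xrightarrow{p}s^*\ge0$. Put $e(z,s)=z\,b(|z|/s)$ and $e(z,0)=0$. This function is Lipschitz, and $|e(z,s)|\le s$. The normalized loss is
$$
\frac{\|\hat{\boldsymbol y}_{\hat{\boldsymbol\theta}}-\mathrm E\boldsymbol y\|^2}{n\sigma^2}=\frac{\bar\varepsilon^2}{\sigma^2}+\frac1n\sum_j\{w_j-e(\zeta_j+w_j,\hat s)\}^2 .
$$
We have $\|\boldsymbol w\|^2=(\|\boldsymbol\varepsilon\|^2-n\bar\varepsilon^2)/\sigma^2-R$, so $\|\boldsymbol w\|^2/n\xrightarrow{p}1$. Replace $\hat s$ by $s^*$, expand the square, and apply (A.2), truncating $w_j$ in the cross term. The loss tends in probability to $r(s^*)$, where $r(0)=1$.

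It remains to check uniform integrability. By (A2), there is $C_1$ such that, for large $n$, at least $3m/4$ of the $|\zeta_j|$ are at most $C_1$. Hence at least $m/2$ of the $x_j$ are at most $\tilde s=C_1+2\|\boldsymbol w\|/\sqrt m$. For large $n$, therefore,
$$
A_n(\hat s)\le F_n(\hat s)\le F_n(\tilde s)\le4^\alpha(R/n+\tilde s^2).
$$
The normalized loss is thus at most a constant times $1+\|\boldsymbol\varepsilon\|^2/n$, which is uniformly integrable. Hence $\mathcal R_n\to r(s^*)$, and Theorem 1 is proved.

**Corollary 1.** By (P4), $\Phi_3$ is strictly increasing, so the argument for $\alpha<3$ also applies at $\alpha=3$. For $\alpha>3$, (P4) gives $\mathcal M_\alpha=\{s_\alpha\}$, and $r(s)=\mathrm E[(W-s^2/W)^2;|W|>s]<1$ for $s>0$. Expanding (6.1) yields
$$
A=\tfrac43p_0s^3-s^4+O(s^5),\qquad B=2p_0s-s^2+O(s^3),\qquad r=1-2s^2+O(s^3).\tag{A.3}
$$
Thus $2s^2B/A=3+3s/(4p_0)+O(s^2)$. By uniqueness of the root, $s_\alpha\sim\frac43p_0(\alpha-3)$. Since $p_0^2=2/\pi$, the last assertion follows. ∎

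### A.4. Proof of Lemma 3

**Existence.** The strong law gives $\mathsf A(u)/u^3\to4/3$ and $\mathsf B(u)/u\to2$ as $u\to\infty$. The ratio $\mathsf A/\mathsf B^\alpha$ decreases on $(0,\Gamma_1]$. For $\alpha<3$ it tends to infinity, so its minimum is attained.

For $\alpha=3$, put $D(u)=\sqrt u\{6\mathsf A(u)/\mathsf B(u)^3-1\}$. By the central limit theorem for Poisson sums and the delta method, $D(u)$ has a centered normal limit with variance $\int(\frac34a-\frac32b)^2>0$. Hence the event $\{\liminf_{j\to\infty}D(j)\le-1\}$ has positive probability.

Changing finitely many Poisson points changes $D(u)$ by $O(u^{-1/2})$. By Kolmogorov's zero–one law, the event therefore has probability one. Since $6\mathsf A/\mathsf B^3\to1$, it follows that $M<1$ and that the minimum is attained. In particular, $M>0$.

**Uniqueness and absence of atoms.** Apply (A.1) with $v$ chosen so that $\mathsf B(v)=\sum\delta_j$. This shows that
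$$
\min_u\frac{\mathsf A(u)}{\mathsf B(u)^\alpha}=\inf\left\{\frac{\sum\delta_j^2\Gamma_j^2}{(\sum\delta_j)^\alpha}:\ 0\le\delta_j\le1,\ 0<\sum\delta_j<\infty\right\}.\tag{A.4}
$$
Condition on $\Gamma_2,\Gamma_3,\ldots$. Then $\Gamma_1$ is uniform on $(0,\Gamma_2)$, and (A.4) is a concave function of $\Gamma_1^2$.

Every minimizer $u$ satisfies $u\ge\Gamma_1$, so it has $\delta_1=1$ and supplies the supergradient $\mathsf B(u)^{-\alpha}$. A concave function is differentiable almost everywhere, and $\mathsf B$ is strictly increasing. Hence the minimizer is almost surely unique. The derivative is positive almost everywhere, so (A.4) is strictly increasing in $\Gamma_1$ and has no atoms.

**Bounds.** Taking $\boldsymbol\delta=(1,0,0,\ldots)$ gives $M\le6\Gamma_1^2$, and hence the lower bound.

Let $\Lambda=\sup_jj/\Gamma_j$. Since $\chi$ decreases, $\sum\chi(\Gamma_j/v)\le\frac83\Lambda v$. Then (A.1) with $v=\mathsf B(u)/(2\Lambda)$ gives $M\ge\Lambda^{-2}$. Finally, $\#\{j:\Gamma_j\le u\}/u$ is a nonnegative reverse martingale with mean one. Therefore $\mathrm P(\Lambda\ge\lambda)\le1/\lambda$, which gives the upper bound. ∎

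### A.5. Proof of Theorem 2

The $x_j$ are independent with uniformly bounded densities, and $\sum_j\mathrm P(np_0x_j\le u)\to u$. Hence the points $\xi_j=np_0x_{(j)}$ converge in distribution to the points $\Gamma_j$. By Skorokhod's representation, we may assume that $\xi_j\to\Gamma_j$ almost surely for every $j$.

Define $\mathsf A_n,\mathsf B_n$ from the $\xi_j$ as $\mathsf A,\mathsf B$ are defined from the $\Gamma_j$. Since $\mathrm E\sum_{\xi_j>v}\xi_j^{-2}\le1/(p_0v)$, we have $(\mathsf A_n,\mathsf B_n)\to(\mathsf A,\mathsf B)$ in probability, uniformly on bounded intervals. With $s=u/(np_0)$,
$$
\mathsf A_n(u)=n^3p_0^2A_n(s),\qquad\mathsf B_n(u)=T(s),\qquad p_0^2F_n(s)=n^{\alpha-3}\frac{\mathsf A_n(u)}{\mathsf B_n(u)^\alpha}.\tag{A.5}
$$

**(i)** By (2.2), $\min\mathsf A_n/\mathsf B_n^\alpha\le\xi_1^2=O_p(1)$. Summing Lemma 2(ii) over $t=L,2L,4L,\ldots$ gives
$$
\mathrm P(\hat T\ge L)\le\mathrm P(\xi_1^2>H)+C'\sqrt HL^{(\alpha-3)/2}.
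$$
Thus $\hat T=O_p(1)$. The minimizer $\hat u=np_0\hat s$ satisfies $\hat u\ge\xi_1$ and $\#\{j:\xi_j\le\hat u\}\le\hat T$, so it is tight in $(0,\infty)$. Uniform convergence and Lemma 3 give $\hat u\xrightarrow{p}u_\alpha$. Now (A.5) proves (i).

**(ii)** Take $\eta\in(0,1/2)$, and take $L\ge1$ and $s_0$ as in Lemma 2(iii). Put
$$
\lambda_\eta=\frac{1-\eta}{(1+\eta)^3},\qquad\kappa(s_0)=6p_0^2\inf_{s\ge s_0}\Phi_3(s),\qquad\tau(s)=-\frac{\log B_n(s)}{\log n}.
$$
Then $\kappa(s_0)\downarrow\kappa$ as $s_0\downarrow0$. We divide the range of $s$ into three parts.

- (a) By (A.5), the minimum of $6p_0^2F_n$ over $s\le L/(np_0)$ tends in probability to $e^cM_L$, where $M_L=\min_{u\le L}6\mathsf A/\mathsf B^3\ge M$. Equality holds when $u_3\le L$.
- (b) On the event of Lemma 2(iii), every $s\in[L/(np_0),s_0]$ has $0\le\tau(s)\le1$ and $6p_0^2F_n(s)\ge\lambda_\eta e^{c_n\tau(s)}$.
- (c) The minimum of $6p_0^2F_n$ over $s\ge s_0$ tends in probability to $\kappa(s_0)$.

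First consider the event $\{e^cM<\kappa\}$. Since $M<1$ and $\kappa\le1$, we have $e^cM<\min(1,e^c)$ there. Choose $\eta$ small and $L$ large. Outside a set of arbitrarily small probability, $u_3\le L$ and $e^cM<\lambda_\eta\min(1,e^c)$. Then (a)–(c) put $\hat s$ in the first range, where $\hat T\le\mathsf B_n(L)=O_p(1)$. Hence
$$
\mathrm P(e^cM<\kappa,\ \hat T>\ell_n)\to0.
$$

Next consider $\{e^cM>\kappa\}$. If this event has positive probability, then $e^c>\kappa$. Consequently $\kappa'=\min(e^{c\gamma},e^c)>\kappa$: for $c>0$ we have $\kappa'>1$, and for $c\le0$ we have $\kappa'=e^c$. Choose $\eta$ and $s_0$ so small that $\lambda_\eta\kappa'>\kappa(s_0)$ and that $\mathrm P\{\kappa<e^cM\le\kappa(s_0)\}$ is as small as desired.

With probability tending to one, every $s$ with $T(s)\le\ell_n$ satisfies $s<s_0$ and $\tau(s)\ge\gamma$. Outside a set of arbitrarily small probability, (a) and (b) show that $F_n$ at all such $s$ exceeds its minimum over the third range. Hence
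$$
\mathrm P(e^cM>\kappa,\ \hat T\le\ell_n)\to0.
$$
As $M$ has no atoms, the limit follows. Its range is given by Lemma 3. ∎

### A.6. Proof of Theorem 3

Put $\gamma=(\alpha-3)/2$, and fix $0<\eta<\min(1,\phi_\alpha)$. Choose, in this order, constants $C_1>0$, $\rho\in(0,1/2)$ and $\rho'\in(0,\omega)$ such that
$$
\tfrac18C_1^2\eta^24^{2-\alpha}>\phi_\alpha+1,\qquad eC_1\rho^\gamma\le\tfrac12,\qquad(\rho')^{\alpha-2}\le(\rho/2)^{\alpha-1}.
$$

**Order statistics.** The densities of the $x_j$ are at most one, so $\mathrm P(x_{(j)}\le t)\le(ent/j)^j$. Therefore
$$
x_{(j)}>C_1(j/n)^{(\alpha-1)/2}\qquad(2\le j\le\rho n)\tag{A.6}
$$
fails with probability at most
$$
\sum_{2\le j\le\rho n}\{eC_1(j/n)^\gamma\}^j\le(eC_1)^2n^{-2\gamma}\sum_{j\ge2}j^{2\gamma}2^{2-j}=O(n^{-2\gamma}).
$$

**The range $1+\eta\le T(s)\le\rho'n$.** Under (A.6), for large $n$ and integers $1\le J\le\rho'n$,
$$
\sum_{j>J}x_{(j)}^{-2}\le C_1^{-2}\left\{\frac{n^{\alpha-1}J^{2-\alpha}}{\alpha-2}+n(\rho/2)^{1-\alpha}\right\}\le2C_1^{-2}n^{\alpha-1}J^{2-\alpha}.
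$$
For $T=T(s)$ in the present range, take $J=\max(1,\lfloor T/2\rfloor)$. Then $J\ge T/4$ and $T-J\ge\eta T/2$. By the Cauchy–Schwarz inequality,
$$
(T-J)^2\le\Big\{\sum_{j>J}b(x_{(j)}/s)\Big\}^2\le nA_n(s)\sum_{j>J}x_{(j)}^{-2}.
$$
Consequently $F_n(s)=n^\alpha A_n(s)/T^\alpha\ge\frac18C_1^2\eta^24^{2-\alpha}>\phi_\alpha+1$.

**The range $T(s)\ge\rho'n$.** Choose $s'<s''<\min\mathcal M_\alpha$ with $B(s')<\rho'$ and $B(s'')>\omega$. The minimum of $\Phi_\alpha$ on $[s',s'']$ exceeds $\phi_\alpha$. By Lemma 2(i), the following hold outside an event of exponentially small probability:
$$
B_n(s')<\rho',\qquad B_n(s'')>\omega,\qquad\hat s\notin[s',s''],\qquad\Big|\min_{s\ge s'}F_n(s)-\phi_\alpha\Big|\le\eta .
$$

**Conclusion.** Outside an event of probability $O(n^{-2\gamma})$, we thus have either $1\le\hat T<1+\eta$ or $\hat T>\omega n$. By (2.2), these two cases imply, respectively,
$$
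\frac{n^{\alpha-1}x_{(1)}^2}{(1+\eta)^\alpha}\le F_n(\hat s)\le\phi_\alpha+\eta,\qquad\quad\phi_\alpha-\eta\le F_n(\hat s)\le n^{\alpha-1}x_{(1)}^2 .
$$
For fixed $t>0$, independence and $\bar p_n(0)\to p_0$ give $\mathrm P(n^{\alpha-1}x_{(1)}^2\le t)\sim p_0\sqrt t\,n^{-\gamma}$. Hence all limit points of $n^\gamma\mathrm P(\hat T\le\omega n)$ lie between $p_0(\phi_\alpha-\eta)^{1/2}$ and $p_0\{(1+\eta)^\alpha(\phi_\alpha+\eta)\}^{1/2}$. Letting $\eta\to0$ proves the formula. The conditional assertion follows from $\mathrm P(1+\eta\le\hat T\le\omega n)=O(n^{-2\gamma})$. ∎

### A.7. Proof of Theorem 4

Here the $x_j$ are independent copies of $|W|$. Put
$$
K(s)=\#\{j:x_j\le s\},\qquad V(s)=\sum_{x_j\le s}x_j^2/s^2,\qquad Y(s)=\sum_{x_j>s}s^2/x_j^2 .
$$
On $(0,x_{(m)})$, the derivative of $F_n$ has the sign of the continuous function
$$
\psi_n(s)=\sum_j(2b-\alpha a)(x_j/s)=2K-\alpha V-(\alpha-2)Y .
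$$
Between consecutive order statistics, $s^2\psi_n(s)$ is a strictly concave quadratic in $s^2$, so it has at most one upcrossing of zero. Almost surely, no positive zero is an order statistic or a double root. Apart from the possible endpoint $x_{(m)}$, $N_n$ therefore counts the upcrossings of $\psi_n$.

**The case $\alpha\ne3$.** There are $O_p(1)$ order statistics below $L/(np_0)$, and hence $O_p(1)$ upcrossings there. On the event of Lemma 2(iii) with small $\eta$, $\psi_n$ has the sign of $4-4\alpha/3$ throughout $[L/(np_0),s_0]$.

On $[s_0,s_1]$, we have $s\psi_n'=2\alpha V-2(\alpha-2)Y$ away from the order statistics. Since $s^2V$ and $Y/s^2$ are monotone, the law of large numbers shows that $\psi_n/n$ and its one-sided derivatives converge uniformly to $\Psi_\alpha$ and $\Psi_\alpha'$. By (P4), this range contains at most one zero, with probability tending to one.

For $s\ge s_1$, we have $\psi_n(s)/n\ge2B_n(s_1)-\alpha\sum_jx_j^2/(ns_1^2)$. If $s_1$ is large, this is positive with probability tending to one. Thus $N_n=O_p(1)$.

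**Upper bound for $\alpha=3$.** We derive a formula of Kac–Rice type (cf. Azaïs & Wschebor, 2009) directly. Fix an index set $\mathcal J$ of size $j\ge2$, and condition on the $x_i$ with $i\notin\mathcal J$. Put
$$
\lambda(s)=\tfrac13\Big(2js^2-s^4\sum_{i\notin\mathcal J}x_i^{-2}\Big).
$$
When $\{i:x_i\le s\}=\mathcal J$, there is an upcrossing at $s$ exactly when $\sum_{i\in\mathcal J}x_i^2=\lambda(s)$ and $\lambda'(s)=\frac43s\{j-Y(s)\}>0$.

Write $(x_i)_{i\in\mathcal J}$ in polar coordinates, and change variables from the squared radius to $s$ along the increasing branch of $\lambda$. Summing over $\mathcal J$ shows that the expected number of upcrossings with $K\ge2$ in a set $I$ is $\int_I\iota(s)\,ds/s$, where
$$
\iota(s)=\mathrm E\left[\tfrac43(K-Y)_+\,f_{K,s}\!\left(\tfrac{2K-Y}{3}\right);\ K\ge2\right].
$$
Here $f_{j,s}$ is the density of $V(s)$ given $K(s)=j$.

Let $f_j$ be the density of a sum of squares of $j$ independent uniform variables on $(0,1)$. This sum has mean $j/3$ and variance $4j/45$. By Jensen's inequality,
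$$
f_{j,s}(v)=\frac{f_j(v)e^{-s^2v/2}}{\big(\int_0^1e^{-s^2u^2/2}du\big)^j}\le f_j(v)e^{-s^2(v-j/3)/2}\le f_j(v)\qquad(v\ge j/3).
$$
The argument $(2K-Y)/3$ exceeds $K/3$ whenever $K>Y$. Let $g_j$ be the standardized version of $f_j$, and put $\Delta=(K-Y)/\sqrt{4K/5}$. We obtain
$$
\iota(s)\le4\,\mathrm E[\Delta_+g_K(\Delta);\ K\ge2].
$$

We now use the local limit theorem of Bhattacharya and Ranga Rao (1976, Theorem 19.2). For i.i.d. summands with a finite third moment, some convolution power of which has a bounded density, it gives $\sup_t(1+|t|^3)|g_j(t)-\varphi(t)|\to0$. It applies because $f_2\le\pi/4$. In particular, $t_+g_j(t)$ is bounded uniformly in $t$ and $j\ge2$, so $\iota$ is bounded.

Let $s\to0$ with $ns\to\infty$. Then
$$
K/(np_0s)\xrightarrow{p}1,\qquad\mathrm E(K-Y)=m\{1-q-sp(s)+s^2q\}\sim ns^2,\qquad\mathrm{Var}(K-Y)\sim\tfrac43np_0s .
$$
The summands of $K-Y$ are bounded. Hence $\Delta\xrightarrow{d}\Delta_0\sim N(0,5/3)$ if $ns^3\to0$, and $\Delta\xrightarrow{p}\infty$ if $ns^3\to\infty$. Direct integration gives $4\mathrm E[(\Delta_0)_+\varphi(\Delta_0)]=\sqrt{15}/(4\pi)$. Therefore, uniformly,
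$$
\iota\le\frac{\sqrt{15}}{4\pi}+o(1)\ \text{ on }I_n=\left[\frac{\log n}n,\frac{n^{-1/3}}{\log n}\right],\qquad\iota=o(1)\ \text{ on }\left[n^{-1/3}\log n,\frac1{\log n}\right].
$$

The interval $I_n$ has logarithmic length $\{2/3+o(1)\}\log n$. Outside these two intervals, the range $[1/(n\log n),\log n]$ has logarithmic length $O(\log\log n)$. This range contains all the $x_j$ with probability tending to one, and $\psi_n<0$ below $x_{(1)}$. Let $N_n'$ count the upcrossings in this range with $K\ge2$. Then
$$
\mathrm P(N_n'\le N_n\le N_n'+2)\to1,\qquad\mathrm EN_n'\le\left\{\frac{\sqrt{15}}{6\pi}+o(1)\right\}\log n.\tag{A.7}
$$

**Lower bound for $\alpha=3$.** Let $g=2b-3a$, so that $\int g^2=32/15$. By (A.3), $\mathrm E\psi_n(s)=O(ns^2)$, which is $o(\sqrt{ns})$ uniformly on $I_n$. By Lindeberg's theorem, the variables $\psi_n(s)/\sqrt{ns}$ at finitely many points of $I_n$ are asymptotically centered normal. At a fixed logarithmic distance $d$, the limiting correlation is
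$$
\varrho(d)=\frac{15}{32}e^{-d/2}\int_0^\infty g(u)g(ue^{-d})\,du .
$$
At any distance $d$, the covariance is at most $Ce^{-d/2}+o(1)$ in absolute value, because $g$ is bounded and integrable.

Fix $d>0$. For consecutive points $e^{id},e^{(i+1)d}$ in $I_n$, let $E_i$ be the event $\psi_n(e^{id})<0<\psi_n(e^{(i+1)d})$. The normal approximation holds along every sequence of indices. Hence $\mathrm P(E_i)\to\arccos\varrho(d)/(2\pi)$ uniformly in $i$, and the covariance of the indicators of $E_i$ and $E_l$ tends to zero uniformly over $|i-l|\ge\sqrt{\log n}$.

There are $\{2/(3d)+o(1)\}\log n$ indices, and each $E_i$ that occurs produces an upcrossing. By Chebyshev's inequality,
$$
\frac{N_n}{\log n}\ge\frac{\arccos\varrho(d)}{3\pi d}-o_p(1).
$$
As $d\to0$,
$$
2\{1-\varrho(d)\}=\frac{15}{32}\int\{e^{-d/2}g(ue^{-d})-g(u)\}^2du\sim\frac{15}{32}d^2\int\{g(u)/2+ug'(u)\}^2du=\frac{15}4d^2 .
$$
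For the last equality, $g/2+ug'$ equals $1-\frac{15}2u^2$ on $(0,1)$ and $\frac32u^{-2}$ on $(1,\infty)$, so its square integrates to 8.

Thus $\arccos\varrho(d)\sim\sqrt{15}\,d/2$, and $N_n/\log n\ge\sqrt{15}/(6\pi)-o_p(1)$. By (A.7), the nonnegative variable $N_n'/\log n$ has the same lower bound in probability and a matching upper bound in mean. It therefore converges in probability to $\sqrt{15}/(6\pi)$, and so does $N_n/\log n$. ∎
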